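# Realizable Beliefs Make the Bethe Approximation Correct up to a Change of Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe approximation to the partition function of a Markov random field (MRF) is exact on trees, but its guarantees on other graphs require weak interactions, few short cycles, or special potentials. We show that it has a two-sided guarantee for arbitrary couplings once the beliefs are required to be marginals of a joint distribution. For every Ising model, the resulting estimate at inverse temperature $\beta$ lies between the true partition functions at $\beta/3$ and at $C\sqrt\chi\,\beta$, where $\chi$ is the chromatic number and $C$ is universal. The order $\sqrt\chi$ is optimal, and it falls to $\log\chi$ if the mutual information of non-adjacent pairs is also charged. The first inequality extends to arbitrary state spaces, and the second to discrete, Gaussian, and hybrid models. Neither mean field nor the Bethe approximation over the local polytope has such a guarantee, even on bipartite graphs.

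## 1 INTRODUCTION

Much of approximate inference in Markov random fields rests on the Bethe free energy (BFE), whose stationary points correspond to fixed points of belief propagation (Yedidia et al., 2005). It makes two approximations. The entropy is replaced by a formula that is valid on trees, and the beliefs are only required to agree locally.

Xiong et al. (2019) remove the second approximation by taking the beliefs to be marginals of a mixture of product distributions. They prove that the resulting problem is bounded for Gaussian models, which can fail for locally consistent beliefs (Cseke and Heskes, 2011). They also suggest that realizability may explain their good results on loopy graphs. However, they have an accuracy guarantee only on trees. On a dense graph, the Bethe entropy of $n$ bits can be of order $-n^2$, so it is not clear that any guarantee should be expected.

In this work, we show that the error of this objective can always be absorbed into a change of temperature that depends neither on the size of the model, nor on its degrees, nor on its couplings. For an Ising model with arbitrary couplings and fields, let $Z(\beta)$ be the partition function and $Z_B(\beta)$ its Bethe approximation over realizable beliefs. We prove that

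$$Z(\beta/3)\;\le\; Z_B(\beta)\;\le\; Z(C\sqrt{\chi}\,\beta)\qquad\text{for all }\beta\ge0. \tag{1}$$

For restricted Boltzmann machines, for example, both factors are universal constants. More precisely:

- The left inequality has a version for every pairwise MRF with integrable log-potentials, on any graph and any state spaces.
- The right inequality holds for discrete, Gaussian, and hybrid models, and $\sqrt\chi$ is the correct order. Charging all pairs of variables, which realizable beliefs make possible, reduces it to $\log\chi$.
- For centered interactions on bipartite graphs with $s$ states per variable, the worst-case factor on the right is $(\log s)^{\Theta(1)}$.
- For discrete models with fixed $s$ and $\chi$, a number of mixture components proportional to the maximum degree suffices for constant factors. In the worst case it is also necessary.

## 2 MARKOV RANDOM FIELDS

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $n$ nodes, maximum degree $\Delta$, and chromatic number $\chi\ge2$. Node $i$ carries a variable $x_i$ in a standard Borel space with a reference probability distribution $\nu_i$. Put $\nu=\prod_i\nu_i$. We consider MRFs proportional to $e^{\beta\theta}\nu$, where

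$$\theta=f+h,\qquad f=\sum_{i\in\mathcal V}f_i(x_i),\qquad h=\sum_{(i,j)\in\mathcal E}h_{ij}(x_i,x_j).$$

All terms are $\nu$-integrable and *centered*: integrating a term over any one of its arguments gives zero. Centering loses no generality, as the conditional means of an edge term can be moved into the node terms and a constant. The normalized log-partition function is

$$\Lambda(\beta)=\log\mathbb E_\nu e^{\beta\theta}=\sup_q\big\{\beta\,\mathbb E_q\theta-\mathrm{KL}(q\|\nu)\big\}. \tag{2}$$

Here and below, $q$ ranges over joint distributions under which all terms are integrable. For an Ising model with uniform $\nu$, we have $Z(\beta)=2^ne^{\Lambda(\beta)}$. Another natural choice of $\nu$ is a mean-field fixed point of the model. The fixed-point equations say exactly that $f=0$, and $\Lambda(1)$ is then the error of that mean-field solution.

We call a model **$L$-regular**, for $L\ge1$, if there are feature vectors $\phi_i(x_i)\in\mathbb R^{d_i}$, with mean zero and identity covariance under $\nu_i$, such that

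$$f_i=a_i^T\phi_i,\qquad h_{ij}=\phi_i^TJ_{ij}\phi_j,$$

and every node is of one of two types:

- *bounded:* $|\phi_i|\le L$, which implies $d_i\le L^2$;
- *Gaussian:* $\nu_i=\mathcal N(0,1)$ and $\phi_i=x_i$.

The parameters $a_i$ and $J_{ij}$ are unrestricted. Ising models are $1$-regular, as are Gaussian MRFs after rescaling the variables. Every positive model with $s$ states per node is $\sqrt{s-1}$-regular for uniform $\nu$. Polynomial log-potentials on $[0,1]$ are covered with $L$ depending only on the degree.

### 2.1 BETHE FREE ENERGY

For a joint distribution $q$, let $D_i=\mathrm{KL}(q_i\|\nu_i)$ and let $I_{ij}$ be the mutual information of $x_i$ and $x_j$. Define

$$B(q)=\sum_iD_i+\sum_{(i,j)\in\mathcal E}I_{ij},\qquad B_*(q)=\sum_iD_i+\sum_{i<j}I_{ij}.$$

In the normalization of (2), the BFE is $B(q)-\beta\mathbb E_q\theta$. The Bethe approximation over realizable beliefs is therefore

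$$A(\beta)=\sup_q\big\{\beta\,\mathbb E_q\theta-B(q)\big\}. \tag{3}$$

We also consider three variants:

- $A_*$ uses $B_*$ in place of $B$.
- $A_K$ restricts $q$ to mixtures of $K$ product distributions, as in Xiong et al. (2019). Mean field is $A_1$.
- $A_{\rm loc}$ allows all locally consistent beliefs, and is the usual Bethe approximation.

Thus $A_*,A_K\le A\le A_{\rm loc}$. Like $\Lambda$, these functions are convex, nonnegative, and zero at $\beta=0$, so they are nondecreasing for $\beta\ge0$.

Weller et al. (2014) separated the effects of the entropy and the polytope in binary models, through special cases and experiments. General guarantees for $A_{\rm loc}$ require additional structure. It is a lower bound for attractive binary models (Ruozzi, 2012), it is asymptotically exact for ferromagnets on locally tree-like graphs (Dembo and Montanari, 2010), and its worst-case error is known for permanents (Anari and Rezaei, 2019). Montanari and Ren (2026) show that the free energy of sparse Ising models is determined locally under a spectral high-temperature condition.

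Other methods have guarantees for all couplings. Tree reweighting gives an upper bound (Wainwright et al., 2005), but on a complete graph it multiplies the couplings within each tree by about $n/2$. Mean field has additive error $O((n\|J\|_F)^{2/3})$ for Ising models (Jain et al., 2019). Li and Risteski (2016) approximate $\log Z$ within a factor $O(\log\chi)$. As $\log Z$ includes the term $n\log2$, their guarantee is uninformative when $\Lambda=O(n)$. The bounds below have no additive slack.

## 3 TWO-SIDED BOUNDS

Throughout, $C$ is a constant bounded by a fixed polynomial in $L$, and it may change between occurrences.

### 3.1 AN UPPER BOUND ON THE PARTITION FUNCTION

Conditioning on randomly chosen variables reduces pairwise dependence (Montanari, 2008; Raghavendra and Tan, 2012). The usual price is the entropy of the conditioned variables. We avoid paying it by redrawing those variables from $\nu$, which loses only a fixed fraction of the energy.

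**Theorem 1.** *Every pairwise MRF as in Section 2 satisfies*

$$\log\mathbb E_\nu e^{f+h}\le\sup_b\big\{2\,\mathbb E_bf+3\,\mathbb E_bh-B_*(b)\big\}, \tag{4}$$

*where $b$ ranges over finite mixtures of product distributions. In particular, $\Lambda(\beta)\le A_*(3\beta)$ if $f=0$. For $L$-regular models with arbitrary fields, $\Lambda(\beta)\le A_*(3L^4\beta)$.*

*Proof.* Call $q$ *simple* if its density with respect to $\nu$ is constant on the cells of a finite product partition. A simple distribution is a finite mixture of products.

The supremum in (2) may be restricted to simple $q$. Indeed, take increasing finite product partitions that generate the $\sigma$-field, and let $\theta_k$ be the conditional expectation of $\theta$ given the $k$th. The supremum over densities constant on its cells is $\log\mathbb E_\nu e^{\beta\theta_k}$. Since $\theta_k\to\theta$ almost surely, Fatou's lemma gives the claim.

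Fix a simple $q$, and let $X_i$ be the cell of variable $i$ in a sample from $q$. For $i\notin S$, put $\delta_i(S)=\mathbb E\,\mathrm{KL}(q_i(\cdot\mid X_S)\|\nu_i)$. For $j\notin S\cup\{i\}$,

$$\delta_i(S\cup\{j\})-\delta_i(S)=I(X_i;X_j\mid X_S).$$

Let $S$ contain each node independently with probability $t$, and set $g(t)=\sum_i\mathbb E\,\delta_i(S\setminus\{i\})$. Differentiating this polynomial gives

$$g'(t)=2\sum_{i<j}\mathbb E\,I(X_i;X_j\mid X_{S\setminus\{i,j\}})\ge0.$$

Order the nodes by independent uniform times in $[0,1]$. Averaging the chain rule over this order gives $\mathrm{KL}(q\|\nu)=\int_0^1g$.

Now draw $t$ uniformly, then $S$, then $X_S$. Let $b$ be the product of $\prod_{i\in S}\nu_i$ with the conditional distribution of the other variables given $X_S$. This random belief is simple. By centering, a term of $\theta$ contributes only if it avoids $S$. Hence, on average over $b$,

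$$\mathbb E\,\mathbb E_bf=\tfrac12\mathbb E_qf,\qquad \mathbb E\,\mathbb E_bh=\tfrac13\mathbb E_qh. \tag{5}$$

Nodes in $S$ contribute nothing to $B_*(b)$, so

$$\begin{aligned}\mathbb E\,B_*(b)&=\int_0^1\Big[(1-t)g(t)+\tfrac12(1-t)^2g'(t)\Big]dt\\&=2\int_0^1(1-t)g(t)\,dt-\tfrac12g(0)\;\le\;\mathrm{KL}(q\|\nu).\end{aligned} \tag{6}$$

The inequality holds because $g$ is nonnegative and nondecreasing. Together, (5) and (6) prove (4).

Finally, let the model be $L$-regular. If $\mathbb E_qf\ge0$, then (5) and (6) already give $\beta\mathbb E_q\theta-\mathrm{KL}(q\|\nu)\le A_*(3\beta)$. Otherwise, pass each variable of $b$ through an independent channel. At a bounded node, use the transition density $1-\phi_i(x)^T\phi_i(x')/L^2$ with respect to $\nu_i$. At a Gaussian node, draw $x'\sim\mathcal N(-x/L^2,\,1-L^{-4})$.

These channels preserve $\nu_i$, so by data processing they do not increase $B_*$. They multiply the expected node and edge energies by $-L^{-2}$ and $L^{-4}$. At inverse temperature $3L^4\beta$, the average energy is then $\beta(-\frac32L^2\mathbb E_qf+\mathbb E_qh)\ge\beta\mathbb E_q\theta$. □

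Theorem 1 also applies to the usual Bethe approximation, since $A_*\le A_{\rm loc}$. For attractive Ising models, it complements the lower bound of Ruozzi (2012) to give $A_{\rm loc}(\beta)\le\Lambda(\beta)\le A_{\rm loc}(3\beta)$.

### 3.2 A LOWER BOUND ON THE PARTITION FUNCTION

The converse is where realizability is needed. The proof splits the energy into a mean-field part and a part controlled by the row norms of $J$. A split of this kind appears in the moment estimates of Latała (1999) for decoupled quadratic forms.

**Theorem 2.** *Every $L$-regular model satisfies $A(\beta)\le\Lambda(C\sqrt\chi\,\beta)$ for all $\beta\ge0$.*

*Proof.* Put $P=\Lambda(1)$. Scaling $\theta$ preserves regularity. To prove $A(\beta)\le\Lambda(R\beta)$, it therefore suffices to show that

$$\mathbb E_q\theta\le R\,(P+B(q))\quad\text{for every }q. \tag{7}$$

We may assume that $P$ and $B=B(q)$ are finite. Collect the $J_{ij}$ in a symmetric block matrix $J$, with zero blocks on the diagonal and on non-edges. Write $H(m)=\frac12m^TJm$, so that $\theta=a^T\phi+H(\phi)$.

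*Step 1: product distributions.* Suppose that $|m_i|\le1/L$ at bounded nodes. Let $\nu^m$ be the product distribution whose factors are $(1+m_i^T\phi_i)\nu_i$ at bounded nodes and $\mathcal N(m_i,1)$ at Gaussian nodes. It has feature mean $m$, and its $i$th factor has divergence at most $|m_i|^2$ from $\nu_i$.

Applying (2) to $\nu^{\pm m/(TL)}$ shows that, for $T\ge1$,

$$|a^Tm|+H(m)\le T^2L^2P+|m|^2\quad\text{if }|m_i|\le T\text{ at all bounded nodes}. \tag{8}$$

Round $\chi$ up to an even number $\chi'$, and properly color $\mathcal G$ with $\chi'$ colors. Give a uniformly random half of the colors the sign $+1$ and the others $-1$. Let $\sigma m$ be obtained by multiplying each $m_i$ by the sign of its color. Distinct colors have sign correlation $-1/(\chi'-1)$, so

$$-H(m)=(\chi'-1)\,\mathbb E\,H(\sigma m),\qquad \chi'-1\le\chi. \tag{9}$$

*Step 2: splitting the energy.* We use the following lemma, proved in Appendix A.

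**Lemma 3.** *Under $q$, each $\phi_i$ is a sum $u_i+w_i$ of functions of $x_i$ such that $\mathbb Eu_i=0$, $\mathbb E|u_i|^2\le C$, $\mathbb E|w_i|^2\le CD_i$, and $|w_i|\le L$ at bounded nodes. For $j\ne i$ and every vector-valued function $z$ of $x_j$,*

$$\|\mathbb E\,u_iz^T\|_F^2\le C\,I_{ij}\,\mathbb E|z|^2.$$

Let $r_i=\sum_{j\sim i}I_{ij}$, and call $i$ *heavy* if $r_i>1$. There are at most $2B$ heavy nodes. At these nodes, redefine $u_i=0$ and $w_i=\phi_i$, and put $t_i=0$. At the other nodes, put $t_i=\sqrt{r_i}$. Then

$$\mathbb E|w|^2\le CB,\qquad 0\le t_i\le1,\qquad \sum_it_i^2\le2B.$$

Expanding $H(u+w)$ gives

$$\mathbb E_q\theta=\mathbb E\big[a^Tw+H(w)\big]+\sum_i\sum_{j\sim i}\mathbb E\,u_i^TJ_{ij}(w_j+u_j/2).$$

As $q$ is a joint distribution, $w$ is a random vector, and we can apply (8) with $T=L$ to each of its values. This is the use of realizability.

For the second term, let $s_j=1$ at bounded nodes and $s_j^2=1+\mathbb Ew_j^2$ at Gaussian nodes. Put $\alpha_i^2=\sum_j\|J_{ij}\|_F^2s_j^2$. Since $\mathbb E|w_j+u_j/2|^2\le Cs_j^2$, Lemma 3 and Cauchy–Schwarz give

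$$\mathbb E_q\theta\le C(P+B)+C\sum_it_i\alpha_i. \tag{10}$$

*Step 3: the row norms.* Make each node a *source* or a *receiver* by a fair coin flip. Draw the sources independently, from $\nu_j$ if bounded and from $\mathcal N(0,s_j^2)$ if Gaussian. Define

$$F_i=\sum_{j\text{ source}}J_{ij}\phi_j.$$

Including the coin flips, $F_i$ is a sum of independent centered vectors $\xi_j$ with $\mathbb E|\xi_j|^4\le C(\mathbb E|\xi_j|^2)^2$. Thus $\mathbb E|F_i|^2=\alpha_i^2/2$ and $\mathbb E|F_i|^4\le C\alpha_i^4$. Hölder's inequality yields

$$\mathbb E|F_i|\ge\alpha_i/C. \tag{11}$$

Set $y_i=t_iF_i/(L|F_i|)$ at receivers with $F_i\neq0$, and $y_i=0$ elsewhere. Let $\epsilon=\chi^{-1/2}$. Given the sources, draw the receivers independently from the factors of $\nu^{\epsilon y}$. For each outcome of the coins, the joint distribution has divergence at most $\sum_j(s_j^2-1)/2+2B\le CB$ from $\nu$.

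Terms of $\theta$ that involve only sources have mean zero. Edges between sources and receivers contribute $\frac{\epsilon}{2L}\sum_it_i\mathbb E|F_i|$ on average. The other terms contribute the mean of $\epsilon a^Ty+\epsilon^2H(y)$.

Let $Y=L^2P+2B$. By (8) and (9), $-\epsilon^2H(y)\le Y$. Applying (8) to $\epsilon y$ then gives $|\epsilon a^Ty|\le2Y$. So these other terms contribute at least $-3Y$. Averaging (2) over the coins, we obtain

$$P\ge\frac{\epsilon}{2L}\sum_it_i\,\mathbb E|F_i|-C(P+B).$$

With (10) and (11), this proves (7) for $R=C\sqrt\chi$. □

Theorems 1 and 2 with $L=1$ give (1).

### 3.3 CHARGING ALL PAIRS

A mixture defines beliefs on non-edges too, so $B_*$ can be evaluated in the same way as $B$. Theorem 1 already holds for this objective. In the other direction, the dependence on $\chi$ improves exponentially.

**Theorem 4.** *Every $L$-regular model satisfies $A_*(\beta)\le\Lambda(C\beta\log\chi)$ for all $\beta\ge0$.*

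*Proof.* We prove (7) with $B=B_*(q)$. Let $\Phi=\sum_k\min(\lambda_k^2,|\lambda_k|)$, where the $\lambda_k$ are the eigenvalues of $J$. Let $\Gamma(p)$ be the supremum of $\mathbb EH(v)$ over random vectors $v$ with $\mathbb E|v|^2\le p$ and $\mathbb E|v_i|^2\le1$ at bounded nodes. Appendix B proves the following.

**Lemma 5.** *$\Phi\le CP$, and $\Gamma(p)\le CP\log\chi+2p$ for all $p\ge0$.*

Take $u,w$ from Lemma 3, with no redefinition at heavy nodes. Let $m=\mathbb Ew$, $\bar w=w-m$, and $S=\mathrm{Cov}_q(\phi)$. By (8),

$$\mathbb E_q\theta=a^Tm+H(m)+\tfrac12\langle J,S\rangle\le C(P+B)+\tfrac12\langle J,S\rangle.$$

Write $\mathbb Euu^T=U_0+U_1$, where $U_0$ is the block diagonal. Lemma 3 gives $\|U_1\|_F^2\le CB$, $\mathbb E|\bar w|^2\le CB$, and $\|U_0\|_{\rm op}\le C_0$ for a constant $C_0\ge1$.

Let $\Sigma$ be the positive part of $S-4C_0I$, and let $k$ be its rank. We have $S\preceq2U_0+2U_1+2\mathbb E\bar w\bar w^T$. Taking traces on the range of $\Sigma$ gives

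$$\operatorname{Tr}\Sigma\le-2C_0k+2\sqrt k\,\|U_1\|_F+2\mathbb E|\bar w|^2\le CB.$$

Also $\Sigma\preceq S$, so $\operatorname{Tr}\Sigma_{ii}\le L^2$ at bounded nodes. Therefore $\frac12\langle J,\Sigma\rangle\le L^2\Gamma(CB)$.

Since $\langle J,U_0\rangle=0$, it remains to bound $\langle J,N\rangle$ for $N=S-\Sigma-U_0$. Split $J=J'+J''$ spectrally, with $J'$ keeping the eigenvalues in $[-1,1]$. The nuclear norm of $J''$ is at most $\Phi$, and $\|N\|_{\rm op}\le5C_0$. Hence $\langle J'',N\rangle\le C\Phi$.

For the other part, $\|J'\|_F^2\le\Phi$ and $\|J'\|_{\rm op}\le1$ give

$$\begin{aligned}\langle J',N\rangle&=\langle J',U_1\rangle+2\,\mathbb E\,\bar w^TJ'u+\mathbb E\,\bar w^TJ'\bar w-\langle J',\Sigma\rangle\\&\le\sqrt\Phi\,\|U_1\|_F+\mathbb E|J'u|^2+2\,\mathbb E|\bar w|^2+\operatorname{Tr}\Sigma.\end{aligned}$$

Here $\mathbb E|J'u|^2=\langle J'^2,U_0+U_1\rangle\le C_0\Phi+\sqrt\Phi\|U_1\|_F$. Thus $\langle J,N\rangle\le C(\Phi+B)$. Lemma 5 now gives $\mathbb E_q\theta\le C(P\log\chi+B)$. □

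### 3.4 LARGE STATE SPACES

The constant in Theorem 2 is polynomial in the number of states. Around a mean-field fixed point, it can be made logarithmic. In this subsection and Appendix C, all constants are absolute.

**Theorem 6.** *Suppose that the state spaces are finite, $f=0$, and $\nu_i(x)\ge e^{-\kappa}$ for all $i$ and $x$, where $\kappa\ge1$. Then $A(\beta)\le\Lambda(C\chi^2\kappa\beta)$ for all $\beta\ge0$.*

*Proof.* We again prove (7), now classifying states instead of nodes. Let

$$r_i(x)=\sum_{j\sim i}\mathrm{KL}\big(q_j(\cdot\mid x_i=x)\,\|\,q_j\big),\qquad B_i=D_i+\sum_{j\sim i}I_{ij}.$$

Call $x$ *light* if $0<q_i(x)\le e^2\nu_i(x)$ and $r_i(x)\le1$. Let $\lambda_i$ be the indicator of the light states, and put $\eta_i=1-\lambda_i$.

With $\psi(z)=z\log z-z+1$, we have $D_i=\sum_x\nu_i\psi(q_i/\nu_i)$ and $\psi(z)\ge z$ for $z\ge e^2$. Together with Markov's inequality for $r_i$, this gives $\mathbb E_q\eta_i\le B_i$. Also $\sum_iB_i\le2B$.

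Split the energy of each edge according to the identity

$$1=\eta_i\eta_j+\tfrac12\lambda_i(1+\eta_j)+\tfrac12\lambda_j(1+\eta_i).$$

For the first part, sample from $q$ and redraw every light coordinate from $\nu_i$. By convexity, the result has divergence at most $2\kappa B$ from $\nu$. Centering and (2) give

$$\sum_{(i,j)\in\mathcal E}\mathbb E_q[\eta_i\eta_jh_{ij}]\le P+2\kappa B.$$

The rest of the energy is half the sum of at most $2\chi^2$ quantities

$$E=\sum_{i\in U,\ j\in W,\ i\sim j}\mathbb E_q[\lambda_i\,\omega_j\,h_{ij}],$$

where $U,W$ are distinct color classes, and either $\omega_j\equiv1$ for all $j$ or $\omega_j=\eta_j$ for all $j$. Fix one of them, and draw $Y_j\sim q_j$ independently for $j\in W$. Appendix C proves the following.

**Lemma 7.** *There is an absolute $c>0$ such that each $i\in U$ has a distribution $T_i(\cdot\mid Y)$ with $\mathbb E\,\mathrm{KL}(T_i\|\nu_i)\le C\kappa B_i$ and, for every neighbor $j\in W$ and some function $\gamma_{ij}$,*

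$$\mathbb E[T_i(x\mid Y)\mid Y_j]=c\,\lambda_i(x)\,q_i(x\mid x_j=Y_j)+\gamma_{ij}(Y_j)\,\nu_i(x).$$

Given $Y$, draw $x_i\sim T_i$ independently for $i\in U$. For $j\in W$, set $x_j=Y_j$ if $\omega_j(Y_j)=1$. Draw all remaining variables independently from $\nu$.

By centering, this distribution has energy exactly $cE$. Each $j\in W$ has divergence at most $\kappa B_j$ from $\nu_j$. By the chain rule and convexity, the total divergence is at most $C\kappa B$. So (2) gives $cE\le P+C\kappa B$, and summing proves the theorem. □

### 3.5 THE NUMBER OF MIXTURE COMPONENTS

The mixtures in the proof of Theorem 1 can be large. At the cost of a worse constant, their size can be made independent of $n$.

**Theorem 8.** *If a model is $L$-regular, all of its nodes are bounded, and $K\ge2\Delta$, then*

$$\Lambda\big(\beta/(C\chi^2)\big)\le A_K(\beta)\le\Lambda(C\sqrt\chi\,\beta).$$

*Proof.* The right inequality follows from Theorem 2. For the left, by Theorem 1 it suffices to prove (7) with $R=C\chi^2$ and with $P$ replaced by $P_K=A_K(1)$.

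Inequality (8) used only product distributions, so (8) and (10) hold with $P_K$. For a color class $W$, let $\alpha_{i,W}^2=\sum_{j\in W}\|J_{ij}\|_F^2$. Then $\alpha_i\le\sum_W\alpha_{i,W}$. It is therefore enough to show that $\sum_{i\in U}t_i\alpha_{i,W}\le C(P_K+B)$ for distinct color classes $U,W$.

Draw independent uniform sign vectors $\xi_j\in\{\pm1\}^{d_j}$ for $j\in W$, and put $F_i=\sum_{j\in W}J_{ij}\xi_j$. Define $m_j=\xi_j/L^2$ on $W$ and $m_i=t_iF_i/(L|F_i|)$ on $U$, with $0/0=0$. Set $m=0$ elsewhere. Take independent copies $m^1,\dots,m^\Delta$, and let $b$ be the uniform mixture of the $2\Delta$ products $\nu^{\pm m^k}$.

The node marginals of $b$ are the $\nu_i$. Its edge densities are $1+\phi_i^TM_{ij}\phi_j$, where $M_{ij}=\Delta^{-1}\sum_km_i^k(m_j^k)^T$. The mutual information of an edge is thus at most $\|M_{ij}\|_F^2$, and it vanishes unless the edge joins $U$ to $W$. For $i\in U$, independence of the copies and Bessel's inequality give

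$$\sum_{j\sim i}\mathbb E\|M_{ij}\|_F^2\le\sum_{j\sim i}\Big(\|\mathbb E\,m_im_j^T\|_F^2+\frac{t_i^2}{\Delta}\Big)\le2t_i^2.$$

Hence $\mathbb EB(b)\le4B$. The average energy of $b$ is $L^{-3}\sum_{i\in U}t_i\mathbb E|F_i|$, which is at least $\sum_{i\in U}t_i\alpha_{i,W}/C$ as in (11). By the definition of $P_K$, it is also at most $P_K+4B$. □

## 4 EXTREMAL MODELS

We now show that realizability, the number of components, the chromatic number, and the size of the state space all matter. In each example, $\nu$ is uniform and $f=0$.

### 4.1 THE LOCAL POLYTOPE AND SMALL MIXTURES

**Proposition 9.** *For every power of two $\Delta$, there is a bipartite Ising model of degree $\Delta$ with the following properties. If $A_{\rm loc}(\beta)\le\Lambda(R\beta)$ for all $\beta$, then $R>\sqrt\Delta/2$. If $\Lambda(\beta)\le A_K(R\beta)$ for all $\beta$, then $R\ge\sqrt{\Delta/K}$.*

*Proof.* Let $\theta=x^TWy$, where $W$ is a Hadamard matrix of order $\Delta$. Then $\theta\le\Delta^{3/2}$. Locally consistent beliefs with uniform node marginals can satisfy every edge, at a cost of $\log2$ each. Hence

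$$A_{\rm loc}(2)\ge(2-\log2)\Delta^2>\Delta^2\ge\Lambda(\sqrt\Delta).$$

Next, let $q$ be a mixture of $K$ products with mean $m$. Its cross-covariance $M$ between $x$ and $y$ has rank at most $K$, so

$$\mathbb E_q\theta\le\sqrt\Delta\,\big(|m|^2/2+\sqrt K\|M\|_F\big).$$

Pinsker's inequality gives $B(q)\ge(|m|^2+\|M\|_F^2)/2$. Thus $A_K(\beta)\le\beta^2\Delta K/2$ for $\beta\le\Delta^{-1/2}$. On the other hand, $\Lambda(\beta)\sim\beta^2\Delta^2/2$ as $\beta\to0$. □

### 4.2 THE CHROMATIC NUMBER

**Proposition 10.** *For every even $r\ge2$, there is an Ising model with $\chi=r^2$ such that $A(\beta)\le\Lambda(R\beta)$ for all $\beta$ implies $R>\sqrt\chi/8$.*

*Proof.* Take the complete multipartite graph with $\chi$ parts of size $r$ and all couplings equal to $-1$. If $S_k$ is the sum of the spins in part $k$, then

$$\theta=\tfrac12\sum_kS_k^2-\tfrac12\Big(\sum_kS_k\Big)^2.$$

For $\beta r<1$, we have $\mathbb E_\nu e^{\beta S_k^2/2}\le(1-\beta r)^{-1/2}$. Therefore $\Lambda(1/(2r))\le\frac\chi2\log2<r^2$.

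Let $q$ set a uniformly random half of the parts to $+1$ and the others to $-1$. Its energy is $\chi r^2/2$. Each edge has correlation $-1/(\chi-1)$, and so has mutual information at most $(\chi-1)^{-2}$. This gives $B(q)\le r^2$, and hence $A(4/\chi)\ge r^2>\Lambda(1/(2r))$. □

### 4.3 THE NUMBER OF STATES

The last example uses the sphere construction of Behrend (1946), in the manner of Ruzsa and Szemerédi (1978). Each edge constraint is cheap to satisfy, but satisfying a cycle of them is very expensive.

**Proposition 11.** *For arbitrarily large $s$, there is a bipartite model with $s$ states per node such that $A_*(\beta)\le\Lambda(R\beta)$ for all $\beta$ implies $R>(\log s)^{1/38}/24$. The same then holds for $A$.*

*Proof.* Use the complete bipartite graph with $\Delta$ nodes on each side, for large $\Delta$. Let $k=\Delta^7$ and $M=\Delta^k$, and choose a prime $N\in(2\Delta M,4\Delta M]$. By pigeonhole, some set $S\subseteq\{1,\dots,M\}^k$ of vectors of equal Euclidean length has $|S|\ge M^{k-2}/k$.

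For each of the $T\le\Delta^4$ four-cycles $\gamma$, fix a bijection $\pi_\gamma:\mathcal V\to\{1,\dots,2\Delta\}$ that increases along the four nodes of $\gamma$. A state consists of one vector $x^\gamma\in\mathbb Z_N^k$ for each $\gamma$. Thus $\log s=Tk\log N\le\Delta^{19}$. Call an edge $(i,j)$ *satisfied* if

$$x_j^\gamma-x_i^\gamma\in(\pi_\gamma(j)-\pi_\gamma(i))\,S\quad\text{for every }\gamma.$$

Given either endpoint, this has probability $\delta=(|S|/N^k)^T\le1/2$. Let $h_{ij}$ be its indicator minus $\delta$, and put

$$\ell=\log(1/\delta)\le\Delta^4\big(k\log(4\Delta)+\log k+2\log M\big)\le4\Delta^4\log M.$$

Define $q$ by $x_i^\gamma=z^\gamma+\pi_\gamma(i)v^\gamma$, with all $z^\gamma\in\mathbb Z_N^k$ and $v^\gamma\in S$ independent and uniform. Every edge is satisfied, the node marginals are uniform, and every pair has mutual information $\ell$. Therefore $A_*(6\ell)\ge3\Delta^2\ell-2\Delta^2\ell=\Delta^2\ell$.

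Now suppose that a configuration satisfies all four edges of a cycle $\gamma$. Then

$$c_1v_1+c_2v_2+c_3v_3=(c_1+c_2+c_3)v_4\pmod N$$

for some $v_1,\dots,v_4\in S$, where $c_1,c_2,c_3>0$ are the increments of $\pi_\gamma$. All coordinates on both sides lie in $[1,2\Delta M]$, so equality holds over the integers. Strict convexity of the Euclidean ball forces $v_1=\dots=v_4$. The $\gamma$-coordinates of the first two nodes then determine those of the other two. Under $\nu$, the event therefore has probability at most $N^{-2k}$.

A subgraph with no four-cycle has at most $2\Delta^{3/2}$ edges (Kővári et al., 1954). Consequently,

$$e^{\Lambda(\beta)}\le e^{2\beta\Delta^{3/2}}+\Delta^4N^{-2k}e^{\beta\Delta^2}.$$

At $\beta=\ell\sqrt\Delta/4$, we have $\beta\Delta^2\le k\log N$, so the second term is at most one. Hence $\Lambda(\ell\sqrt\Delta/4)<\Delta^2\ell\le A_*(6\ell)$, which forces $R>\sqrt\Delta/24$. □

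## 5 DISCUSSION

Over realizable beliefs, the Bethe approximation recovers the whole curve $\beta\mapsto\Lambda(\beta)$ up to a rescaling of $\beta$. For fixed $L$, the worst-case rescaling is $\Theta(\sqrt\chi)$, regardless of size, degree, frustration, or temperature. Over the local polytope, it is unbounded even for $\chi=2$. This gives a precise sense in which the globally consistent beliefs of Xiong et al. (2019) improve on belief propagation.

The results concern the optimal value of the objective. They do not show that gradient descent attains it, or that an optimal mixture answers individual marginal MAP queries accurately. We also leave open the best constant in Theorem 1, the exact exponent of $\log s$ between Theorem 6 and Proposition 11, and whether the factor $\log\chi$ in Theorem 4 is necessary.

## A PROOF OF LEMMA 3

Call a vector $u$ *$\sigma$-subgaussian* under $\mu$ if $\log\mathbb E_\mu e^{v^Tu}\le\sigma^2|v|^2/2$ for all $v$. The variational formula for the divergence then gives, for every $\mu'$,

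$$|\mathbb E_{\mu'}u|^2\le2\sigma^2\,\mathrm{KL}(\mu'\|\mu). \tag{12}$$

At a bounded node, take $w_i=\mathbb E_q\phi_i$ and $u_i=\phi_i-w_i$. By Hoeffding's lemma, $\phi_i$ is $L$-subgaussian under $\nu_i$ and $u_i$ is $L$-subgaussian under $q_i$. In particular, (12) gives $|w_i|^2\le2L^2D_i$.

At a Gaussian node, let $\rho=dq_i/d\nu_i$ and $G=\{x:\log\rho(x)>2+x^2/4\}$. The integrand in $D_i=\int(\rho\log\rho-\rho+1)\,d\nu_i$ is nonnegative, so $\mathbb E_q[x^21_G]\le4D_i$. The variable $v=x1_{G^c}$ satisfies

$$\mathbb E_qe^{v^2/8}\le1+e^2\,\mathbb E_\nu e^{3x^2/8}=1+2e^2.$$

Hence $u_i=v-\mathbb E_qv$ is subgaussian under $q_i$, with an absolute constant. Put $w_i=x1_G+\mathbb E_qv$. By (12),

$$|\mathbb E_qv|\le|\mathbb E_qx|+\mathbb E_q[|x|1_G]\le\sqrt{2D_i}+2\sqrt{D_i},$$

so $\mathbb Ew_i^2\le CD_i$.

In both cases $\mathbb E|u_i|^2\le C$. Applying (12) to $\mu=q_i$ and $\mu'=q_i(\cdot\mid x_j)$ gives $\mathbb E|\mathbb E[u_i\mid x_j]|^2\le CI_{ij}$. The last claim follows from Cauchy–Schwarz. □

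## B PROOF OF LEMMA 5

*The bound on $\Phi$.* We round a Gaussian vector whose covariance is chosen to cancel the nonlinearity of the rounding, an idea due to Krivine (1979).

Clip the eigenvalues of $J$ to $[-1,1]$, set the diagonal blocks of the result to zero, and call this matrix $M$. Then

$$\langle J,M\rangle=\Phi,\qquad\|M\|_F^2\le\Phi,\qquad\|M\|_{\rm op}\le2.$$

Let $\epsilon=1/(8eL^4)$, and let $Q=\operatorname{arcsinh}(\epsilon M)$ entrywise. Since $|\operatorname{arcsinh}z-z|\le z^2$ for $|z|\le1$, each row of $Q-\epsilon M$ has absolute sum at most $4\epsilon^2$. Thus $\|Q\|_{\rm op}\le1/2$. Also $\|Q\|_F^2\le\epsilon^2\Phi$.

Draw $g\sim\mathcal N(0,I+Q)$, and put $m=\sin(g)/(2L^2)$ entrywise. Given $g$, draw the variables independently. Their densities with respect to $\nu_i$ are $1+m_i^T\phi_i$ at bounded nodes and $1+\sqrt{\pi/2}\,m_i\operatorname{sign}(x_i)$ at Gaussian nodes. The conditional feature mean is $m$.

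The same procedure maps $\mathcal N(0,I)$ to $\nu$. By data processing, the divergence of its output from $\nu$ is at most

$$\tfrac12\big(\operatorname{Tr}Q-\log\det(I+Q)\big)\le\tfrac12\|Q\|_F^2\le\tfrac12\epsilon^2\Phi.$$

Standard Gaussians with correlation $\rho$ satisfy $\mathbb E[\sin g\sin g']=e^{-1}\sinh\rho$. Since $\mathbb Em=0$, the energy is $\epsilon\Phi/(8eL^4)=\epsilon^2\Phi$. So (2) gives $P\ge\epsilon^2\Phi/2$.

*The bound on $\Gamma$.* This is the Gaussian truncation argument of Charikar and Wirth (2004) and Alon et al. (2006), with an added trace constraint. Write $\Gamma=\Gamma(p)$, which is finite and nonnegative. By (9), every feasible $v$ satisfies $-\chi\Gamma\le\mathbb EH(v)\le\Gamma$.

Replace a feasible vector by a centered Gaussian $g$ with the same second moments. Let $y_i=g_i1_{\{|g_i|\le T\}}$ at bounded nodes and $y_i=g_i$ elsewhere. Put $z=g-y$.

At a bounded node, $\mathbb Ee^{|g_i|^2/4}\le\sqrt2$ and $\mathbb E|g_i|^4\le3(\mathbb E|g_i|^2)^2$. Cauchy–Schwarz then gives $\mathbb E|z_i|^2\le3e^{-T^2/8}\mathbb E|g_i|^2$. With $T^2=8\log(300\chi^2)$ and $\eta=1/(10\chi)$, the vector $v=z/\eta$ is feasible, and so are $(g\pm v)/2$. Now

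$$H(g)=H(y)+2\eta\Big[H\Big(\frac{g+v}2\Big)-H\Big(\frac{g-v}2\Big)\Big]-\eta^2H(v).$$

Applying (8) to $y$ gives

$$\mathbb EH(g)\le T^2L^2P+p+\big(2\eta(1+\chi)+\eta^2\chi\big)\Gamma\le T^2L^2P+p+\Gamma/2.$$

Taking the supremum over $g$ completes the proof. □

## C PROOF OF LEMMA 7

We first replace a sum of independent terms by a bounded function with the same one-variable conditional expectations. The iteration is of the kind used for dual Khintchine inequalities (e.g., Haagerup and Musat, 2007).

**Lemma 12.** *Let the $Y_j$ be independent, and let $a_j(Y_j)$ be centered, with $|a_j|\le1$ and $v=\sum_j\mathbb Ea_j^2\le1$. There is a function $G(Y)$ with $|G|\le8$, $\mathbb EG^2\le4v$, and $\mathbb E[G\mid Y_j]=a_j$ for every $j$.*

*Proof.* Let $G_0$ be $2\sin(\frac12\sum_ja_j)$ minus its mean. Then $|G_0|\le4$ and $\mathbb EG_0^2\le v$.

The number $c_j=\mathbb E\exp(\frac{\mathrm i}2\sum_{k\ne j}a_k)$ satisfies $|c_j-1|\le1/8$. Hence $F_j(z)=z-2\operatorname{Im}(c_je^{\mathrm iz/2})$ is $\frac14$-Lipschitz on $[-1,1]$. The residual

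$$a_j'=a_j-\mathbb E[G_0\mid Y_j]=F_j(a_j)-\mathbb EF_j(a_j)$$

therefore has $|a_j'|\le1/2$ and $\mathbb Ea_j'^2\le\mathbb Ea_j^2/16$. Repeat the construction with $2a_j'$ in place of $a_j$ to obtain $G_1$, and so on. Then $G=\sum_{t\ge0}2^{-t}G_t$ has the stated properties. □

*Proof of Lemma 7.* We drop the subscript $i$ from $q_i,\nu_i,r_i,\lambda_i,\eta_i$. The index $j$ runs over the neighbors of $i$ in $W$, in a fixed order. For a light state $x$, define

$$\ell_j=\frac{q_{ij}(x,Y_j)}{q(x)\,q_j(Y_j)},\qquad e_j=(\ell_j-2)_+,\qquad s_j=\ell_j-1-e_j\in[-1,1].$$

Since $e_j+s_j^2\le C\psi(\ell_j)$, we have $\sum_j\mathbb E(e_j+s_j^2)\le Cr(x)\le C$. We construct a function $g(x,Y)$ with $\mathbb E[g\mid Y_j]=\ell_j$ for all $j$, treating $e_j$ and $s_j$ separately.

*The large parts.* Let $m_j=\sum_{x\text{ light}}q(x)e_j$. As $\sum_xq(x)\ell_j\le1$, we have $0\le m_j\le1$. Also $\sum_j\mathbb Em_j\le C$. Put

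$$z_j=\frac{1-m_j/2}{1-\mathbb Em_j/2},\qquad F(x,Y)=\sum_je_j\prod_{k<j}z_k\ge0.$$

By telescoping, $\sum_jm_j\prod_{k<j}(1-m_k/2)\le2$. Hence, for every $Y$,

$$\sum_{x\text{ light}}q(x)F(x,Y)\le2\exp\Big(\sum_j\mathbb Em_j\Big)\le C. \tag{13}$$

Let $\rho=\mathbb EF=\sum_j\mathbb Ee_j\le Cr(x)$ and $\rho_j=\sum_{k>j}\mathbb Ee_k$. Independence gives

$$\mathbb E[F\mid Y_j]=\rho+e_j-\mathbb Ee_j+(z_j-1)\rho_j.$$

*The small parts.* The functions $a_j=s_j+\mathbb Ee_j-(z_j-1)\rho_j$ are centered and bounded by $C$. Since $|z_j-1|\le|m_j-\mathbb Em_j|$, they satisfy $\sum_j\mathbb Ea_j^2\le Cr(x)$. After rescaling, Lemma 12 provides $G(x,Y)$ with

$$|G|\le C,\qquad \mathbb EG^2\le Cr(x),\qquad \mathbb E[G\mid Y_j]=a_j.$$

Then $g=1+F-\rho+G$ satisfies $\mathbb E[g\mid Y_j]=\ell_j$.

*The distribution.* For a signed measure $\tau$ on the states, write $\tau^\circ=\tau-(\sum_x\tau(x))\nu$. Let $\sigma=\lambda qg$. We have $\sigma\ge-C\nu$, because $q\le e^2\nu$ on light states. By (13), $\sum_x|\sigma(x)|\le C$. Therefore $T=\nu+c\,\sigma^\circ$ is a probability distribution for a small absolute $c\in(0,1]$. Its conditional expectations have the required form, as $q(x)\ell_j=q(x\mid x_j=Y_j)$.

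*The divergence.* Define $N(\tau)=\sum_x\min(\tau(x)^2/\nu(x),|\tau(x)|)$, so that $N(\tau+\tau')\le4N(\tau)+4N(\tau')$. Comparing $\psi(1+z)$ with $\min(z^2,|z|)$ on $[-1,e^\kappa-1]$ shows that every distribution $\mu$ satisfies

$$N(\mu-\nu)/C\le\mathrm{KL}(\mu\|\nu)\le C\kappa\,N(\mu-\nu).$$

Now decompose

$$\sigma^\circ=(q-\nu)-(\eta q)^\circ+\big(\lambda q(F-\rho)\big)^\circ+(\lambda qG)^\circ.$$

The first term has $N\le CD_i$. The second and third have expected $\ell_1$ norm at most $CB_i$, since $\mathbb E_q\eta\le B_i$ and $\sum_xq(x)r(x)\le B_i$. For the fourth,

$$\mathbb E\,N\big((\lambda qG)^\circ\big)\le\sum_{x\text{ light}}\frac{q(x)^2}{\nu(x)}\,\mathbb EG^2\le CB_i.$$

Thus $\mathbb E\,\mathrm{KL}(T\|\nu)\le C\kappa B_i$. □
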